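\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ksym}{k_{\mathrm{sym}}}
\newcommand{\kstr}{k_{\mathrm{str}}}
\newcommand{\kmut}{k_{\mathrm{mut}}}

\title{Connectivity of Nearest-Neighbor Graphs\\in High Dimensions via Shadow Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
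We determine how the number of neighbors needed to connect a $k$-nearest-neighbor graph depends on the intrinsic dimension of the data. For $n$ points drawn from a continuous positive density on a closed connected manifold of large dimension $d$, the usual symmetric graph becomes connected at $k=\log n/\{d(\log d-\log\log d+O(1))\}$ as $n\to\infty$. The constant in front of $\log n$ therefore tends to zero with the dimension, whereas earlier upper bounds stay constant or grow exponentially. The mutual graph becomes connected at $k=\{1+O(d^{-1/4})\}\log n$, so it needs about $d\log d$ times as many neighbors. Both results follow from finite-sample bounds in which $d$ may grow with $n$, and these bounds reveal a factor-two transition in the symmetric threshold. The proofs relate the volume of a union of balls to the metric entropy of its centers and move sets of well-separated observations through the graph. As a consequence, we obtain the number of neighbors needed to identify separated manifold clusters.
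\end{abstract}

\noindent\textbf{Keywords:} Cluster identification, Connectivity threshold, Intrinsic dimension, Manifold learning, Nearest-neighbor graph

\section{Introduction}\label{sec:intro}

The $k$-nearest-neighbor ($k$-NN) graph is the input to spectral clustering \citep{luxburg2007}, Isomap \citep{tenenbaum2000}, and label propagation \citep{zhu2003}. For a sample of size $n$ from a distribution with connected support, a basic requirement on $k$ is
\begin{equation}\label{eq:goal}
\PP(\text{the $k$-NN graph is connected})\to1 .
\end{equation}
A disconnected graph has spurious zero Laplacian eigenvalues and infinite graph distances. Two versions of the graph are in common use. The symmetric graph joins two points when either is among the $k$ nearest neighbors of the other, and the mutual graph joins them when both are. In a fixed dimension, the smallest $k$ satisfying \eqref{eq:goal} has order $\log n$ \citep{brito1997,gonzalez2003,xue2004}.

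The constant has been studied closely in the plane. For uniform data in a square, \citet{xue2004} placed the threshold of the symmetric graph between $0.074\log n$ and $5.1774\log n$. \citet{balister2005} narrowed the constants to $0.3043$ and $0.5139$, \citet{balister2009} proved that a critical constant exists, and \citet{walters2012} lowered the upper bound to $0.4125$. Learning applications involve higher intrinsic dimensions $d$, where the question is how
\begin{equation}\label{eq:ratio}
\frac{\text{smallest $k$ for which the graph is connected}}{\log n}
\end{equation}
depends on $d$. To our knowledge, it was not known whether this ratio stays bounded away from zero.

The available upper bounds embed a graph of fixed connection radius in the $k$-NN graph. Covering arguments give constants exponential in $d$, as in the analysis of cluster identification by \citet{maier2009}. \citet{chaudhuri2014} reach $k$ of order $d\log n$ after stretching the neighborhoods by a factor $\sqrt2$. On the uniform torus, the connectivity and maximum degree laws for random geometric graphs \citep{penrose1997,penrose2003} imply that $k=(e+\varepsilon)\log n$ suffices in each fixed dimension. This is the best bound we know for large $d$. These arguments treat the symmetric and mutual graphs alike, and they cannot go below $\log n$, because a graph of fixed radius and smaller mean degree has isolated vertices. In a different direction, \citet{haggstrom1996} showed that $k=2$ already produces an infinite component in high dimensions. That result does not control the small components which prevent \eqref{eq:goal}.

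We make three contributions. First, we show that for the symmetric graph the ratio \eqref{eq:ratio} is asymptotic to $1/(d\log d)$. The upper and lower bounds also agree in the second-order term, and they allow $d$ to grow with $n$.

Second, we show that the ratio tends to one for the mutual graph and for strong connectivity of the directed graph. \citet{maier2009} ask which of the two undirected graphs should be used for cluster identification. Measured by the number of neighbors needed to keep a cluster in one piece, they differ by a factor of order $d\log d$.

Third, we give a connectivity argument that works when $k$ is far below $\log n$, so that the sample contains both empty and overfull balls at the scale of its neighborhoods. It departs from the fixed-radius comparison in three ways.
\begin{enumerate}
\item[(1)] \emph{Incoming edges.} We follow the edges that point into a set of observations. Their number is governed by the volume of a union of balls, which we call the shadow of the set.
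\item[(2)] \emph{Metric entropy.} Sudakov's inequality shows that a set with a small shadow consists of very tight clumps. The probability of such clumps determines the threshold.
\item[(3)] \emph{Transport of separated sets.} We move many separated observations through the graph at once, so local irregularities cannot stop all of them. Regular behavior of the sample is needed near only one point of the support.
\end{enumerate}

Section~\ref{sec:shadow} studies shadows, and Section~\ref{sec:graphs} introduces the graphs and the sampling model. Section~\ref{sec:theory} states the thresholds, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the supplementary material that follows the discussion.

\section{Shadows of finite sets}\label{sec:shadow}

Write $B(a,t)$ for a closed Euclidean ball in $\RR^d$. Let $|E|$ be Lebesgue measure, normalized so that $|B(a,t)|=t^d$, and let $\#Q$ denote cardinality. A set is \emph{$t$-separated} if its points are pairwise more than $t$ apart. Throughout, $d\ge d_0$ for a sufficiently large absolute constant $d_0$, all constants are absolute, and logarithms are natural.

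The \emph{shadow} of a nonempty finite set $Q\subset\RR^d$ at radius $t$ is
$$
Q^t:=\bigcup_{q\in Q}B(q,t).
$$
If neighborhoods have radius about $t$, the observations in $Q^t$ are those that send an edge into $Q$. For a unit vector $\theta$, put $w_Q(\theta)=\max_{q\in Q}\langle q,\theta\rangle$, and let $\E_\theta$ denote the uniform average over the sphere.

\begin{proposition}[Basic properties of shadows]\label{prop:basic}
There is a constant $c_0\in(0,1)$ for which the following hold.
\begin{enumerate}
\item \textbf{(Overlap).} For all $a,b$, we have $|B(a,1)\cap B(b,1)|\le\exp(-d\|a-b\|^2/8)$.
\item \textbf{(Confinement).} If $\|a\|\le\sqrt d+1/\sqrt d$ and $1-3/d\le t\le1$, then $|B(a,t)\cap B(0,\sqrt d)|\ge c_0$.
\item \textbf{(Width sandwich).} If $Q\subset B(0,h)$ and $h\le t/2$, then
$$
\E_\theta\bigl\{\sqrt{t^2-h^2}+w_Q(\theta)\bigr\}^d\le|Q^t|\le\E_\theta\{t+w_Q(\theta)\}^d .
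$$
\end{enumerate}
\end{proposition}

By the first property, unit balls are almost disjoint once their centers are a large multiple of $\sqrt{\log d/d}$ apart. The third gives information at finer scales. For $\log d\le m\le d$, define
\begin{equation}\label{eq:rho}
\rho_m:=\frac{\log d}{\sqrt{dm}} .
\end{equation}

\begin{proposition}[Concentration via shadow volume]\label{prop:cover}
There is a constant $C_0\ge1$ with the following property. Let $1-1/d\le s\le1$ and $\log d\le m\le d$. If $|Q^s|\le d^3/2$, then $Q$ is covered by at most $d^3e^{m/10}$ balls of radius $C_0\rho_m$ centered at points of $Q$.
\end{proposition}

The proof combines the width sandwich with Sudakov's inequality. Related comparisons between the Wills functional, Gaussian width, and covering numbers appear in \citet{mourtada2023}. The next proposition shows that $\rho_m$ is the right scale for random sets.

\begin{proposition}[Shadows of random clumps]\label{prop:clump}
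Let $1\le t\le2^{1/d}$ and $\log d\le m\le d$. Let $Q$ consist of $j$ independent uniform points in $B(0,\rho_m/4)$, where $j\le e^m$ or $m=d$. Then $\PP(|Q^t|\le d)\ge1/2$.
\end{proposition}

Larger sets must thus be packed more tightly to keep their shadows small. The relevant radius falls from order $\sqrt{\log d/d}$ for polynomially many points to order $(\log d)/d$ for exponentially many, and then stops falling.

\section{Nearest-neighbor graphs in locally flat spaces}\label{sec:graphs}

\subsection{Connectivity thresholds}

Let $(M,\dist)$ be a compact connected metric space, and let $X_1,\ldots,X_n$ be independent with Borel law $P$ on $M$. Each observation ranks the others by distance, with ties broken arbitrarily. Write $x\to y$ if $y$ is among the first $k$ in the ranking of $x$. The symmetric graph joins $x$ and $y$ if $x\to y$ or $y\to x$, and the mutual graph joins them if both hold.

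Let $\ksym$ and $\kmut$ be the smallest values of $k$ for which these graphs are connected. Let $\kstr$ be the smallest value for which the directed graph is strongly connected. All three graphs increase with $k$, and $\ksym\le\kstr\le\kmut$.

\subsection{Local radii and charts}

We require the space to be nearly Euclidean, and the density nearly constant, on neighborhoods of some probability $p>0$. Put $\tau=d^{-3}$.

\begin{assumption}[Local flatness]\label{ass:flat}
For each $z\in M$ there are numbers $\ell_z,\lambda_z>0$ with $\lambda_z\ell_z^d\ge p$ and a map $\psi_z:B(0,\ell_z)\to M$ with $\psi_z(0)=z$ such that:
\begin{itemize}
\item[(F1)] (Distances) $e^{-\tau}\|a-b\|\le\dist(\psi_z(a),\psi_z(b))\le e^\tau\|a-b\|$ for all $a,b$, and the image of $\psi_z$ contains every $x$ with $\dist(x,z)\le\ell_z/2$.
\item[(F2)] (Mass) $e^{-\tau}\lambda_z|E|\le P(\psi_z(E))\le e^\tau\lambda_z|E|$ for all Borel sets $E\subset B(0,\ell_z)$.
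\end{itemize}
\end{assumption}

The assumption holds with some $p>0$ for every continuous positive density on a compact connected $d$-dimensional $C^1$ submanifold of $\RR^D$ without boundary, equipped with the ambient distance. To see this, write the manifold locally as a graph over its tangent space and use compactness. Exponential maps give the same conclusion for closed connected Riemannian manifolds. For the uniform distributions on the unit flat torus and the unit sphere, one may take $\ell_z=1/4$ and $\ell_z=d^{-2}$, respectively, and $p=d^{-3d}$ in both cases.

The natural unit of length near $z$ is the radius that captures probability $k/n$, as in the distance to a measure of \citet{chazal2011}. We use its approximation
$$
r_z:=\left(\frac{k}{n\lambda_z}\right)^{1/d}
$$
and call $a\mapsto\psi_z(r_za)$ the \emph{chart at $z$}. In a chart, a set $E$ contains about $k|E|$ observations on average, and a typical neighborhood has radius close to one.

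\section{Theoretical guarantees}\label{sec:theory}

Our bounds are uniform over the spaces and distributions in Assumption~\ref{ass:flat}, provided the sample is large enough.

\begin{assumption}[Sample size]\label{ass:size}
We have $d\ge d_0$, $\log n\ge d^5$, and $n\ge p^{-2}$.
\end{assumption}

For a fixed model with $d\ge d_0$, this holds for all large $n$. On the uniform torus or sphere, the last condition follows from the others.

\subsection{Threshold of the symmetric graph}

\begin{theorem}[Symmetric threshold]\label{thm:sym}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:flat} and~\ref{ass:size}, with probability at least $1-\exp(-\sqrt{\log n})$,
$$
\frac{\log n}{d(\Lambda+C)}\le\ksym\le\frac{\log n}{d(\Lambda-C)},
$$
where $\Lambda=\frac12\log\bigl(d\min\{d,\log\log n\}\bigr)-\log\log d$.
\end{theorem}

When $d$ is fixed and $n\to\infty$, Theorem~\ref{thm:sym} gives, with probability tending to one,
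$$
\frac{\ksym}{\log n}=\frac1{d\{\log d-\log\log d+O(1)\}} .
$$
The $O(1)$ term is bounded independently of the dimension, the manifold, and the density. When instead $d\to\infty$ with $\log\log n=d^{o(1)}$ and Assumption~\ref{ass:size} in force, the threshold is $\{2+o(1)\}\log n/(d\log d)$. The leading constant moves from two to one as $\log\log n$ grows to $d$.

Section~\ref{sec:shadow} explains the formula. An isolated component has at least $k+1$ points, and its shadow must be nearly free of other observations. Emptying a shadow of volume $d$ has probability about $e^{-kd}$. Placing $k+1$ points in a ball of radius $\rho_m$, with $m=\min\{d,\log\log n\}$, has the much smaller probability of roughly $\rho_m^{kd}=e^{-kd\Lambda}$. There are about $n$ locations at which this can happen.

\begin{remark}
A clump surrounded by an empty region is also the obstruction behind the planar lower bounds of \citet{xue2004} and \citet{balister2005}. Our lower bound identifies its proportions in high dimensions. The upper bound shows that no other configuration is more likely, up to a factor $e^{O(kd)}$. It improves the bound $(e+\varepsilon)\log n$ by a factor of order $d\log d$.
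\end{remark}

\subsection{Thresholds of the mutual and directed graphs}

A single observation with no incoming edge disconnects the mutual graph. The next theorem shows that this obstruction determines the threshold to first order.

\begin{theorem}[Mutual and directed thresholds]\label{thm:mut}
Under Assumptions~\ref{ass:flat} and~\ref{ass:size}, with probability at least $1-\exp(-\sqrt{\log n})$,
$$
(1-5d^{-1/4})\log n\le\kstr\le\kmut\le(1+5d^{-1/4})\log n .
$$
\end{theorem}

For comparison, \citet{balister2005} place the planar threshold for strong connectivity between $0.7209\log n$ and $0.9967\log n$. In high dimensions, discarding all one-way edges of the directed graph changes this threshold only by a factor $1+o(1)$. Making those edges two-way divides it by a factor of order $d\log d$.

\subsection{Cluster identification}

In the setting of \citet{brito1997} and \citet{maier2009}, clusters are estimated by the components of a neighborhood graph.

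\begin{corollary}[Identification of manifold clusters]\label{cor:cluster}
Let $P$ be a mixture, with positive weights, of continuous positive densities on $T$ disjoint compact connected $C^1$ submanifolds of $\RR^D$ without boundary. Let $d\ge d_0$ be the smallest of their dimensions, and take $k=\lceil c\log n\rceil$ for a fixed $c>0$. With $C$ as in Theorem~\ref{thm:sym}, the following hold with probability tending to one.
\begin{enumerate}
\item If $cd\{\log(d/\log d)-C\}>1$, the components of the symmetric graph are exactly the $T$ clusters.
\item If $cd\{\log(d/\log d)+C\}<1$, the symmetric graph has more than $T$ components.
\end{enumerate}
\end{corollary}

The required number of neighbors is thus governed by the cluster of lowest dimension.

\section{Discussion}\label{sec:discussion}

In high dimensions, the symmetric $k$-NN graph is held together by incoming edges. A group of observations can avoid them only by forming a clump much smaller than a typical neighborhood, and such clumps become rapidly less likely as $d$ grows. The mutual graph can be disconnected by one observation and gains nothing from this effect.

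Our results concern large $d$ and do not improve the planar constants. We have not optimized $d_0$ or the condition $\log n\ge d^5$, so the bounds describe a scaling law and are not a tuning rule for moderate samples. The range in which $\log n$ is comparable to $d$ remains open. So do supports with boundaries or corners, where neighborhood radii vary more quickly than Assumption~\ref{ass:flat} allows.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Standard tools and proofs for Section~\ref{sec:shadow}}

If $N$ is binomial or Poisson with mean $\nu$, the Chernoff bounds give, for $t,u>0$,
\begin{align*}
\PP(N\ge t)&\le(e\nu/t)^t, &
\PP(N\ge\nu'+u)&\le e^{-u^2/\{2(\nu'+u)\}}\quad(\nu'\ge\nu),\\
\PP(N\le\nu-u)&\le e^{-u^2/(2\nu)}, &
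\PP(N\le t)&\le e^{-\nu}(e\nu/t)^t\quad(t\le\nu).
\end{align*}
Sudakov's inequality states that if $Q$ contains a $u$-separated set of $N$ points and $g$ is a standard Gaussian vector, then $\E\max_{q\in Q}\langle q,g\rangle\ge c_Su\sqrt{\log N}$ for an absolute $c_S>0$ \citep[Section~7.4]{vershynin2018}. The Brunn--Minkowski inequality states that $|A+A'|^{1/d}\ge|A|^{1/d}+|A'|^{1/d}$ for nonempty compact sets \citep{gardner2002}. Numerical inequalities below are asserted for $d\ge d_0$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
By the parallelogram law, a nonempty intersection $B(a,1)\cap B(b,1)$ lies in the ball of squared radius $1-\|a-b\|^2/4$ around $(a+b)/2$. This gives the first claim.

For the second, note that $t^d\ge e^{-4}$. If $\|a\|\le\sqrt d-1$, then $B(a,t)\subset B(0,\sqrt d)$. Otherwise $t\|a\|\ge\frac23\sqrt d$ and $\|a\|^2\le d+3$. Let $U$ be uniform in the unit ball. Whenever $\langle U,a/\|a\|\rangle\le-3/\sqrt d$, we have $\|a+tU\|^2\le d+3-4+1=d$. This event has probability bounded away from zero, since $\sqrt d\,U_1$ converges in law to a standard normal variable.

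For the third, each ball $B(q,t)$ contains the origin, and the ray in direction $\theta$ leaves it at distance $\langle q,\theta\rangle+(t^2-\|q\|^2+\langle q,\theta\rangle^2)^{1/2}$. Thus $Q^t$ is star-shaped, with radial function between $w_Q+\sqrt{t^2-h^2}\ge0$ and $w_Q+t$. Its normalized volume is the spherical average of the $d$th power of its radial function.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $h=6\sqrt{\log d/d}$. We first cover $Q$ by balls of radius $h$. If $Q$ contained an $h$-separated set of $2d^3$ points, the overlap bound and $s^d\ge1/3$ would give
$$
|Q^s|\ge\tfrac23d^3-2d^6d^{-9/2}>d^3/2 .
$$
Hence $Q$ is covered by fewer than $2d^3$ balls of radius $h$ centered in $Q$.

Let $Q'$ be the part of $Q$ in one such ball, translated so that the center is the origin. We have $\sqrt{s^2-h^2}\ge s-h^2/s\ge1-40(\log d)/d$. The width sandwich and Jensen's inequality give
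$$
1-\frac{40\log d}{d}+\E_\theta w_{Q'}(\theta)\le|Q^s|^{1/d}\le1+\frac{4\log d}{d}.
$$
Therefore $\E\max_{q\in Q'}\langle q,g\rangle=\E\|g\|\cdot\E_\theta w_{Q'}(\theta)\le44(\log d)/\sqrt d$. By Sudakov's inequality, a maximal $C_0\rho_m$-separated subset of $Q'$ has size $N$ with $\log N\le\{44/(c_SC_0)\}^2m$. Choose $C_0$ so that this is at most $m/20$. The union of these subsets supplies at most $2d^3e^{m/20}\le d^3e^{m/10}$ centers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clump}]
Put $u=\rho_m/4$. If $m=d$, then $|Q^t|\le(t+u)^d\le2e^{du}=2d^{1/4}\le d$.

Suppose that $j\le e^m$. For $q$ uniform in $B(0,u)$, the variable $\langle q,\theta\rangle$ is symmetric, and its moment of order $2i$ is at most $(2i-1)!!\,(u^2/d)^i$. Hence $\E e^{b\langle q,\theta\rangle}\le e^{b^2u^2/(2d)}$ for all $b$. With $\beta=8m/\log d\ge1$, Jensen's inequality gives
$$
\E e^{dw_Q(\theta)/t}\le\Bigl(j\,\E e^{\beta d\langle q,\theta\rangle/t}\Bigr)^{1/\beta}\le e^{m/\beta+\beta du^2/2}=d^{3/8}.
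$$
Since $(t+w)^d\le t^de^{dw/t}$ for $w\ge-t$, the width sandwich yields $\E|Q^t|\le2d^{3/8}$. Markov's inequality completes the proof.
\end{proof}

\section{Notation and charts}

From now on Assumptions~\ref{ass:flat} and~\ref{ass:size} hold. Set
$$
L=\log n,\quad R=\sqrt d,\quad\Omega=B(0,R),\quad V=d^3,\quad\eta=d^{-1/4},\quad m=\min\{d,\log L\}.
$$
Then $\log d\le m\le d$, $\Lambda=\log(1/\rho_m)$, and $\frac13\log d\le\Lambda\le\log d-\log\log d$. Each of the four bounds in Theorems~\ref{thm:sym} and~\ref{thm:mut} is proved by considering a single value of $k$, and each of these values satisfies
\begin{equation}\label{eq:range}
\frac{L}{2d\log d}\le k\le2L .
\end{equation}
Fix such a $k$. Call an event \emph{negligible} if its probability is at most $e^{-2\sqrt L}$. We discard only a bounded number of negligible events. Since $L\ge d^5$, we have $k\ge V$, $\eta^2k\ge L^{0.6}$, and $d\log d\le L^{0.3}$. Consequently, for each absolute $c>0$ that occurs below,
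\begin{equation}\label{eq:negl}
k\,d^{2d}e^{-c\eta^2k}\le e^{-2\sqrt L}.
\end{equation}

The chart at $z$ has radius $\ell_z/r_z\ge(np/k)^{1/d}\ge100d$, and it contains every point within distance $50d\,r_z$ of $z$. When working in one chart, we identify points with their coordinates. Then
\begin{equation}\label{eq:chart}
e^{-\tau}\le\frac{\dist(x,y)}{r_z\|x-y\|}\le e^\tau,\qquad e^{-\tau}k|E|\le nP(E)\le e^\tau k|E|.
\end{equation}
If $x,y\in B(0,d)$ and $w\in M$ satisfies $\dist(x,w)\le\dist(x,y)$, it follows that $w$ lies in the chart and
\begin{equation}\label{eq:order}
\|x-w\|\le e^{2\tau}\|x-y\|.
\end{equation}

\begin{lemma}[Families of charts]\label{lem:atlas}
\begin{enumerate}
\item If $\dist(z,z')\le d\max\{r_z,r_{z'}\}$, then $e^{-3\tau}\le r_z/r_{z'}\le e^{3\tau}$.
\item There is a connected graph on a set $Z\subset M$ with $\#Z\le nd^d\le n^2$ and the following properties. Every $x\in M$ lies in $B(0,1)$ in the chart at some $z\in Z$. If $z,z'$ are adjacent, points of $\Omega$ in the chart at $z$ lie in $B(0,R+1/R)$ in the chart at $z'$, and their coordinate distances shrink by at most a factor two.
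\item There are at least $n/(50^dk)$ charts whose balls $B(0,15)$ are disjoint in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, a sufficiently small metric ball around the center with the smaller local radius lies in both charts. Estimating its probability in each gives $|\log(\lambda_z/\lambda_{z'})|\le2(d+1)\tau$, and the claim follows.

For $0<b\le20$, take a maximal disjoint family of closed metric balls with centers $z$ and radii $br_z$. Each has probability at least $kb^d/(2n)$, so there are at most $2nb^{-d}$ of them. By maximality and the first claim, the concentric balls of radii $2.1\,br_z$ cover $M$. For $b=20$, each covering ball has probability at most $50^dk/n$, which proves the third claim.

For the second, take $b=1/(10R)$, let $Z$ be the set of centers, and join two centers when their covering balls meet. This graph is connected because $M$ is. Adjacent centers satisfy $\dist(z,z')\le4.3\,br_{z'}$. A point of norm at most $R$ in the chart at $z$ therefore has norm at most $e^\tau(e^{4\tau}R+4.3\,b)\le R+1/R$ in the chart at $z'$. Coordinate distances change by a factor at most $e^{5\tau}$.
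\end{proof}

Order $Z$, and call the first chart in which $x\in B(0,1)$ the \emph{home chart} of $x$. Define
$$
s=(1-\eta)^{1/d},\qquad s_\pm=e^{\pm2\tau}s,
$$
so that $1-1/d\le s\le s_+\le1$. For an observation $x\in B(0,R+1)$ in a given chart, let $\mathcal N(x)$ be the set of other observations in $B(x,s_+)$. Call $x$ \emph{crowded} in that chart if $\#\mathcal N(x)>k$. By \eqref{eq:order},
\begin{equation}\label{eq:light}
x\text{ not crowded}\quad\Longrightarrow\quad x\to y\ \text{ for every other observation }y\in B(x,s).
\end{equation}
By \eqref{eq:chart}, a ball of radius $s_+$ contains at most $(1-3\eta/4)k$ observations on average.

\section{Uniform counts and the transport step}

In a fixed chart, the expected number of $j$-element sets of observations in $B(0,2R)$ is at most
\begin{equation}\label{eq:entropy}
\frac{\{2k(2R)^d\}^j}{j!}\le\exp(2k+jd\log d).
\end{equation}
Given $j$ specified observations, the number of other observations in a set $F$ determined by them is binomial with mean $(n-j)P(F)$. For $j\le k+1$, this mean lies between $k|F|/2$ and $2k|F|$. The probability that some $j$-element set has an atypical count is at most \eqref{eq:entropy} times the largest conditional probability of such a count. Put $c_1=c_0/4$ and $C_1=4001$.

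\begin{lemma}[Uniform counts]\label{lem:counts}
Outside a negligible event, the following hold in every chart of $Z$, for every observation $x$ and every nonempty set $Q$ of observations in $B(0,2R)$.
\begin{itemize}
\item[(E1)] There are at most $30L$ other observations in $B(x,1)$, and at least $k$ in $B(x,2)$.
\item[(E2)] If $\#Q\le V$, then $Q^{s_+}$ contains at most $(1-\eta/2)k\,\#Q+200L/\eta$ observations.
\item[(E3)] If $\#Q\le V$, then at most $C_1L/d$ observations lie in
$$
Q^{1/2}\ \cup\bigcup_{q,q'\in Q:\ \|q-q'\|>1/4}B(q,1)\cap B(q',1).
$$
\item[(E4)] If $\#Q\le k+1$ and $|Q^s\cap\Omega|\ge c_1V$, then $Q^s\cap\Omega$ contains at least $c_1kV/4$ observations.
\end{itemize}
\end{lemma}

\begin{proof}
For $j=\#Q\le V$, the bound \eqref{eq:entropy} is at most $e^{5L}$. There are at most $e^{3L}$ choices of a chart and a value of $j$. For (E1)--(E3), it thus suffices to bound each conditional failure probability by $e^{-10L}$.

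In (E1), the first mean is at most $4L$, and $(4e/30)^{30L}\le e^{-10L}$. The second mean is at least $2^dk/2$, so that count is below $k$ with probability at most $\exp(-2^dk/16)\le e^{-10L}$.

In (E2), take $\nu'=(1-3\eta/4)kj$ and $u=\eta kj/8+200L/\eta$. Then $u^2\ge100kjL\ge40L\nu'$ and $u\ge40L$, so $u^2\ge20L(\nu'+u)$, as required. The points of $Q$ add only $j\le\eta kj/8$ to the count.

The set in (E3) has volume at most $V2^{-d}+V^2e^{-d/128}\le e^{-d/200}$. For $t=4000L/d$, we obtain $e\nu/t\le e^{-d/400}$ and $(e\nu/t)^t\le e^{-10L}$. The points of $Q$ add at most $V\le L/d$.

In (E4), the conditional failure probability is at most $\exp(-c_1kd^3/16)$. By \eqref{eq:range} and \eqref{eq:entropy}, the union bound costs a factor $\exp\{O(kd\log d)\}$, so the total is at most $e^{-2L}$.
\end{proof}

We record two consequences. First, (E1), \eqref{eq:order}, and Lemma~\ref{lem:atlas} show that
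\begin{equation}\label{eq:short}
x\to y\quad\Longrightarrow\quad\dist(x,y)\le3r_x,\ \text{ and }y\in B(0,4)\text{ in the home chart of }x.
\end{equation}
Second, applying (E3) to a maximal $\frac12$-separated subset shows that
\begin{equation}\label{eq:spread}
\begin{gathered}
\text{any set of more than $C_1L/d$ observations in $B(0,2R)$}\\
\text{contains a $\tfrac12$-separated set of size $V$.}
\end{gathered}
\end{equation}

\begin{lemma}[Crowded observations]\label{lem:crowded}
Suppose (E1)--(E3) hold in a chart. Then at most $O\{L^2/(k\eta^3)\}$ observations are crowded. If $k\ge L$, then every $\frac14$-separated set of crowded observations has fewer than $d$ points, and at most $C_1L/d$ observations are crowded.
\end{lemma}

\begin{proof}
Call a sequence $x_1,\ldots,x_j$ of crowded observations \emph{expanding} if each $\mathcal N(x_i)$ has at least $(1-\eta/4)k$ points outside $\bigcup_{l<i}\mathcal N(x_l)$. If $j\le V$, then (E2) gives
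\begin{equation}\label{eq:expanding}
j\le\frac{800L}{k\eta^2}.
\end{equation}
The right side is at most $1600\,d^{3/2}\log d<V$. Initial segments of expanding sequences are expanding, so \eqref{eq:expanding} holds for all such sequences.

Take one that cannot be extended, and let $A=\bigcup_i\mathcal N(x_i)$. By (E2), $\#A\le1000L/\eta^2$. By maximality, every crowded $x$ satisfies $\#(\mathcal N(x)\cap A)>\eta k/4$. By (E1), each point of $A$ belongs to $\mathcal N(x)$ for at most $30L$ observations $x$. Double counting bounds the number of crowded observations by $30L\cdot\#A/(\eta k/4)$, which is the first claim.

Now let $k\ge L$, and suppose that $d$ crowded observations are $\frac14$-separated. By (E3), at most $C_1L/d\le\eta k/4$ observations belong to more than one of their sets $\mathcal N(x)$. They therefore form an expanding sequence, and \eqref{eq:expanding} gives $d\le800\sqrt d$, a contradiction. The last claim follows by applying (E3) to a maximal $\frac14$-separated set of crowded observations.
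\end{proof}

\begin{lemma}[Transport step]\label{lem:step}
Suppose (E1)--(E4) hold in a chart. Let $Q$ be a set of at most $k+1$ observations in $B(0,2R)$ with $|Q^s\cap\Omega|\ge c_1V$. Then $Q^s\cap\Omega$ contains a $\frac12$-separated set of $V$ observations, none of which is crowded.
\end{lemma}

\begin{proof}
By (E4), this region contains at least $c_1kd^3/4$ observations. By Lemma~\ref{lem:crowded} and \eqref{eq:range}, only $O(kd^{11/4}\log^2d)$ of them are crowded. At least $c_1kd^3/8>C_1L/d$ remain, and \eqref{eq:spread} applies.
\end{proof}

Say that a set of observations is \emph{spread at $z$} if, in the chart at $z$, it contains a $\frac12$-separated set of $V$ points in $\Omega$.

\begin{lemma}[Propagation]\label{lem:propagate}
On the event of Lemma~\ref{lem:counts}, a component of the symmetric graph that is spread at one $z\in Z$ is spread at all of them. If $k\ge L$, the same is true for the mutual graph.
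\end{lemma}

\begin{proof}
It suffices to pass from $z$ to an adjacent $z'$. In the chart at $z'$, the $V$ points are $\frac14$-separated and lie in $B(0,R+1/R)$. For the symmetric graph, let $Q$ contain all of them. For the mutual graph, let $Q$ contain those that are not crowded in this chart. In either case $\#Q\ge V/2$, by Lemma~\ref{lem:crowded}. Proposition~\ref{prop:basic} gives
$$
|Q^s\cap\Omega|\ge c_0V/2-V^2e^{-d/128}\ge c_1V .
$$
Each point $y$ supplied by Lemma~\ref{lem:step} is within distance $s$ of some $q\in Q$. By \eqref{eq:light}, either $y=q$ or $y\to q$. In the mutual case $q$ is not crowded either, so this edge is reciprocated. All these points thus belong to the given component.
\end{proof}

\section{Connectivity in one chart}

Fix any $o\in Z$. The next lemma needs no union bound over charts, so it remains available when $k\ll L$. We expose the sample in two rounds and use the Brunn--Minkowski inequality to bound boundary volumes inside a convex set, a device also used by \citet{bobkov1999}.

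\begin{lemma}[Local connectivity]\label{lem:local}
Outside three negligible events, all observations in $\Omega$ in the chart at $o$ belong to one component of the mutual graph.
\end{lemma}

\begin{proof}
The expected number of crowded observations in $\Omega$ is at most $2kR^de^{-\eta^2k/4}$. By \eqref{eq:negl}, we may assume there are none. Let $H_j$ be the graph on $\{X_1,\ldots,X_j\}\cap\Omega$ that joins points at coordinate distance at most $s$. By \eqref{eq:light}, it suffices to show that $H_n$ is connected.

Put $n_0=\lfloor n/2\rfloor$ and $s_0=(1-1/d)s$. Take an $(s/d)$-net of $\Omega$ with at most $d^{2d}$ points. For each net point $a$, the set $B(a,(1-2/d)s)\cap\Omega$ has volume at least $c_0$. The first $n_0$ observations all miss it with probability at most $e^{-c_0k/5}$. Let $\mathcal C$ be the event that the balls of radius $s_0$ around the vertices of $H_{n_0}$ cover $\Omega$. By \eqref{eq:negl}, its complement is negligible.

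Suppose that $\mathcal C$ holds, $j\ge n_0$, and $H_j$ is disconnected. Let $K$ be a component, $K'$ the set of remaining vertices, and $O_K=K^s\cap(K')^s\cap\Omega$. We claim that
\begin{equation}\label{eq:bridge}
|O_K|\ge c_0/16 .
\end{equation}
The compact sets $A=K^{s_0}\cap\Omega$ and $A'=(K')^{s_0}\cap\Omega$ cover $\Omega$, and each has volume at least $c_0$. If $|A\cap A'|\ge1$, the claim holds. Otherwise one of them has volume at most $\frac23|\Omega|$. The argument is the same for both, so suppose it is $A$, and put $a=|A|^{1/d}$ and $\varepsilon=s/(2Rd)$. Every point of $(1-\varepsilon)A+\varepsilon\Omega$ lies in $\Omega$ and within distance $s/d$ of $A$. Such a point, if outside $A$, lies in $A'$ and hence in $O_K$. The Brunn--Minkowski inequality gives
$$
|O_K|\ge\{a+\varepsilon(R-a)\}^d-a^d\ge\frac s2\,a^{d-1}\Bigl(1-\frac aR\Bigr).
$$
If $a\le2$, then $a^{d-1}\ge c_0/2$ and $1-a/R\ge1/2$. If $a>2$, then $a^{d-1}\ge2^{d-1}$ and $1-a/R\ge1-(2/3)^{1/d}\ge1/(3d)$. Both cases yield \eqref{eq:bridge}.

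Let $N_j$ be the number of components of $H_j$. On $\mathcal C$, a new point in $\Omega$ is adjacent to $J\ge1$ existing components and reduces their number by $J-1$. It lies in $J\,\mathbb I\{J\ge2\}\le2(J-1)$ of the sets $O_K$. Hence, on $\mathcal C$,
$$
\E(N_{j+1}-1\mid X_1,\ldots,X_j)\le\Bigl(1-\frac{c_0k}{64n}\Bigr)(N_j-1).
$$
Since $\E N_{n_0}\le2kR^d$, iteration gives $\PP(\mathcal C,\,N_n>1)\le2kR^de^{-c_0k/128}$. This is negligible by \eqref{eq:negl}.
\end{proof}

\section{Upper bounds}

We work on the events of Lemmas~\ref{lem:counts} and~\ref{lem:local}. It suffices to show that every component is spread somewhere. Lemma~\ref{lem:propagate} then shows that every component meets $\Omega$ in the chart at $o$, so there is only one.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
Let $C_2=\log(eC_0)$ and $k=\lceil L/\{d(\Lambda-C_2-4)\}\rceil$. Put $u=C_0\rho_m$ and $J=d^3e^{m/10}$. Since $m\le\log L$, we have $J\le L^{0.7}$, and hence $J\log d\le k$ by \eqref{eq:range}. Since $m\le d$, we also have $4eJ\le e^d$.

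Call a chart \emph{clumped} if some $k+1$ observations in $B(0,4)$ are covered by $j\le J$ balls of radius $u$ centered among them. Given the centers, the number of other observations in these balls has mean at most $2kJu^d$. It reaches $k+1-j\ge k-J\ge k/2$ with probability at most
$$
(4eJu^d)^{k+1-j}\le(eu)^{d(k-J)}\le\exp\{-kd(\Lambda-C_2-1)\}.
$$
Apply \eqref{eq:entropy} and sum over $j$ and over the at most $nd^d$ charts of $Z$. The probability that some chart is clumped is at most
$$
Jnd^d\,e^{2k+kd}\exp\{-kd(\Lambda-C_2-1)\}\le\exp\{L-kd(\Lambda-C_2-3)\}\le e^{-kd},
$$
which is negligible.

Suppose no chart is clumped. Let $Q$ consist of an observation $x$ and its $k$ nearest neighbors. By \eqref{eq:short}, $Q\subset B(0,4)$ in the home chart of $x$, so $Q^s\subset\Omega$. Proposition~\ref{prop:cover} gives $|Q^s|>V/2\ge c_1V$. By Lemma~\ref{lem:step} and \eqref{eq:light}, the symmetric component of $x$ is spread in this chart. Thus $\ksym\le k\le L/\{d(\Lambda-C_2-5)\}$.
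\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mut}]
Let $k=\lceil(1+4\eta)L\rceil$. Given an observation $x$, the number of others in $B(x,s_-)$, in its home chart, is binomial with mean $\nu$ satisfying
$$
4L\ge\nu\ge(1-1/n)e^{-\tau-2d\tau}(1-\eta)k\ge(1+2\eta)L .
$$
This number is at most $\eta^2L$ with probability at most
$$
\exp\{-(1+2\eta)L+\eta^2L\log(4e/\eta^2)\}\le e^{-(1+\eta)L}.
$$
Outside a negligible event, it therefore exceeds $\eta^2L$ for all $n$ observations.

By \eqref{eq:order}, the $\lceil\eta^2L\rceil\le k$ nearest neighbors of $x$ then lie in $B(x,s)\subset\Omega$. By Lemma~\ref{lem:crowded}, at most $C_1L/d$ of them are crowded. The rest are mutual neighbors of $x$ by \eqref{eq:light}, and they number at least $L/\sqrt d-C_1L/d>C_1L/d$. By \eqref{eq:spread}, the mutual component of $x$ is spread in its home chart. Thus $\kmut\le k\le(1+5\eta)L$.
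\end{proof}

\section{Lower bounds}

Put $t=(1+\eta)^{1/d}$ and let $0<u\le1/100$. In a chart, let $K$ be the set of observations in $B(0,u)$, and write $\delta(y)=\min_{q\in K}\|y-q\|$. Call a nonempty $K$ \emph{shielded} if $K^t$ contains no other observation, and every observation $y\in B(0,5)\setminus K$ has at least $k$ others in $B(y,e^{-3\tau}\delta(y))$. This event depends only on the observations in $B(0,15)$.

When \eqref{eq:short} holds, no edge enters a shielded set. Indeed, if $y\to q\in K$ and $y\notin K$, then $\dist(y,q)\le3r_y$, so $y\in B(0,5)$ by the first part of Lemma~\ref{lem:atlas}. By \eqref{eq:chart}, at least $k$ other observations are then strictly closer to $y$ than $q$ is, a contradiction. If in addition $\#K=k+1$, no edge leaves $K$, by \eqref{eq:order} and $2ue^{2\tau}<t$.

We construct shielded sets in a Poisson process $\Pi$ with intensity $\mu=nP$. We use the Mecke formula $\E\sum_{y\in\Pi}f(y,\Pi\setminus\{y\})=\int\E f(y,\Pi)\,\mu(\mathrm dy)$ for measurable $f\ge0$ \citep[Chapter~4]{last2017}.

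\begin{lemma}[Probability of shielding]\label{lem:shield}
In any chart and for $j\ge1$, the probability that $\Pi\cap B(0,u)$ is a shielded set of size $j$ is at least
$$
\frac1{2\,j!}\int_{B(0,u)^j}\exp\bigl\{-\mu(\{q_1,\ldots,q_j\}^t)\bigr\}\,\mu(\mathrm dq_1)\cdots\mu(\mathrm dq_j).
$$
\end{lemma}

\begin{proof}
Since $K^t\supset B(0,u)$, twice this expression is the probability that $\#K=j$ and $K^t$ contains no other point. Condition on $K$ and on this event. The process outside $K^t$ is still Poisson with intensity $\mu$.

Fix $y\in B(0,5)\setminus K^t$ and write $\delta=\delta(y)>t$. We have $\|y\|\ge\delta-u$ and $K^t\subset B(0,\delta+u)$. Every $a\in B(y,\delta)\cap K^t$ therefore satisfies
$$
\|a-y/2\|^2=\frac{\|a\|^2+\|a-y\|^2}{2}-\frac{\|y\|^2}{4}\le(\delta+u)^2-\frac{(\delta-u)^2}{4}\le(0.9\,\delta)^2 .
$$
Hence the number of points in $B(y,e^{-3\tau}\delta)\setminus K^t$ has mean at least
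$$
e^{-\tau}k\,(e^{-3d\tau}-0.9^d)\,\delta^d\ge(1+\eta/2)k .
$$
It is below $k$ with probability at most $e^{-\eta^2k/16}$. By the Mecke formula and \eqref{eq:negl}, the expected number of points $y$ violating the shielding condition is at most $2k5^de^{-\eta^2k/16}\le1/2$.
\end{proof}

Lemma~\ref{lem:atlas} provides $W\ge n/(50^dk)$ charts in which the shielding events are independent. Suppose each has probability at least $\pi_0$, where $W\pi_0\ge L^2$. All of them fail with probability at most $e^{-L^2}$. Conditioning on $\#\Pi=n$, which has probability at least $1/(e\sqrt n)$, recovers the original sample. Thus the absence of a shielded set of size $j$ from that sample is negligible. It remains to verify $W\pi_0\ge L^2$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sym}]
Let $k=\lfloor L/\{d(\Lambda+6)\}\rfloor$, $j=k+1$, and $u=\rho_m/4$. Since $j\le L$, either $j\le e^m$ or $m=d$. By Proposition~\ref{prop:clump}, at least half of $B(0,u)^j$, by volume, consists of configurations whose shadow has volume at most $d$. Lemma~\ref{lem:shield}, \eqref{eq:chart}, and $j!\le(2k)^j$ bound the shielding probability below by
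$$
\frac{e^{-2kd}}{4}\,\frac{(ku^d/2)^{j}}{j!}\ge\frac{e^{-2kd}}{4}\Bigl(\frac{u^d}{4}\Bigr)^{k+1}\ge e^{-kd(\Lambda+4)}=:\pi_0 .
$$
Therefore $W\pi_0\ge\exp\{L-kd(\Lambda+5)\}\ge e^{kd}\ge L^2$. Outside negligible events, the symmetric graph has a component of size $k+1<n$. Hence $\ksym\ge k+1\ge L/\{d(\Lambda+6)\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mut}]
Let $k=\lfloor(1-4\eta)L\rfloor$, $j=1$, and $u=1/100$. The shadow of a single point has $\mu$-measure at most $e^\tau(1+\eta)k\le(1-2\eta)L$. By Lemma~\ref{lem:shield}, we may take $\pi_0=(k/4)100^{-d}e^{-(1-2\eta)L}$. Then $W\pi_0\ge\frac14\,5000^{-d}e^{2\eta L}\ge L^2$. Outside negligible events, some observation has no incoming edge. Hence $\kstr\ge k+1\ge(1-4\eta)L$.
\end{proof}

\section{Proof of Corollary~\ref{cor:cluster}}

The manifolds are at positive distance from one another. Cover each by finitely many relatively open sets whose diameters are smaller than the least of these distances. With probability tending to one, each set contains more than $k=O(\log n)$ observations. No edge then joins different manifolds, and the graph is the disjoint union of the $k$-NN graphs of the $T$ subsamples.

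Given the mixture labels, each subsample is independent and identically distributed, and its size $n_i$ satisfies $\log n_i/\log n\to1$ in probability. The function $d\{\log(d/\log d)-C\}$ increases for $d\ge d_0$. In the first case, Theorem~\ref{thm:sym} therefore shows that all $T$ graphs are connected with probability tending to one. In the second, it shows that the graph on a manifold of dimension $d$ is disconnected with probability tending to one. \qed

\end{document}
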